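# A quantile-copula estimator of the conditional density in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-copula estimator of Faugeras writes the conditional density of a real response given a real covariate as a product of two kernel estimators. We construct an estimator of the same shape for $X\in\mathbb R^d$ and $Y\in\mathbb R^p$, with optimal transport as the quantile transform. For regular margins, and in every dimension, it is almost surely equivalent to the estimator that knows both transforms, provided only that the bandwidth satisfies $a_n\to0$ and $na_n^{d+p}\to\infty$. The optimal rate $n^{-2/(d+p+4)}$, almost sure rates and asymptotic normality follow. The main step is the exact interior uniform rate $(\ln n/n)^{1/d}$, $d\ge3$, of the empirical transport quantile map. We also show that a plain plug-in construction loses the optimal rate when $d\ge p+5$.

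## 1. Introduction

### 1.1. Motivation

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R^p$ having a density. The conditional density $f(y|x)$ describes the spread, the asymmetry and the modes of $Y$ given $X=x$, which the regression function does not. Most prediction problems have several covariates and many have several responses, so a method for estimating $f(y|x)$ should not be tied to $d=p=1$.

### 1.2. Estimation by ratios

The double kernel estimator [16] divides an estimate of the joint density by an estimate of the density $f_X$ of $X$. Local polynomial estimators [6] also have a random denominator. Their rates are well understood; see Bertin, Lacour and Rivoirard [1] for adaptive multivariate procedures and for the role of $f_X(x)$.

### 1.3. Estimation by ranks

For $d=p=1$, Faugeras [8] removed the denominator by means of the identity
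$$f(y|x)=g(y)\,c(F(x),G(y)),\tag{1}$$
where $F,G$ are the marginal distribution functions, $g$ is the density of $Y$ and $c$ is the copula density. His main theorems give the rate $n^{-1/3}$, an almost sure rate and a normal limit. They rest on the $n^{-1/2}$ uniform accuracy of empirical distribution functions. Uniform consistency was added in [9], and a Bernstein version with one covariate was studied in [18].

With several covariates, coordinatewise ranks bring a denominator back, namely the copula density of $X$. Vine copulas give products again, but under structural restrictions on the law [24]. No such restriction is needed if $F$ and $G$ are the optimal transport ranks of Chernozhukov, Galichon, Hallin and Henry [4]. Then (1) holds with the vector copula of Fan and Henry [7].

The difficulty is that empirical transport ranks are much less accurate than ordinary ranks. Their root mean square error is of order $n^{-1/d}$ for $d\ge3$; see Ghosal and Sen [13] and Manole et al. [22]. The local uniform bound that follows from this by monotonicity is $n^{-2/(d(d+2))}$. It exceeds the optimal bandwidth itself once $d^2>2p+8$. Much finer estimates were obtained by Goldman, Huesmann and Otto [15] for the transport between Lebesgue measure and a measure close to it at all large scales.

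### 1.4. A product shaped estimator in all dimensions

We show that the three theorems of [8] hold for every $(d,p)$, for an estimator that keeps the product shape. As far as we know, no rate or limit law was available for a kernel estimator of a vector copula density based on transport ranks. There are three ingredients.

* For smooth, not necessarily uniform laws, we determine the interior uniform rate of the empirical quantile map (Theorem 3.1).
* We choose the centre of the kernel by a convex equation, which cancels the first order effect of the error in each transform.
* The remaining interaction between the two errors is of order $n^{-1/d-1/p}a_n^{-2}$, up to logarithms. It is negligible in all dimensions because $1/d+1/p\ge4/(d+p)$.

Section 2 defines the estimator. Section 3 contains the asymptotic results, and Section 4 compares the estimator with its natural competitors. The lemmas used in the proofs are established in Section 5.

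## 2. Presentation of the estimator

### 2.1. The multivariate quantile transform

Fix a bounded open convex set $\Omega\subset\mathbb R^d$ of volume one, with $\Omega=(0,1)$ if $d=1$. By the Brenier–McCann theorem [23], every probability measure on $\mathbb R^d$ is the image of Lebesgue measure on $\Omega$ under the gradient of a convex function, and this gradient is unique almost everywhere. For the law $P$ of $X$, denote it by $Q=\nabla\varphi$ and put
$$F=\nabla\varphi^*,\qquad \varphi^*(x)=\sup_{t\in\Omega}\{t\cdot x-\varphi(t)\}.$$
Then $U=F(X)$ is uniform on $\Omega$, and $X=Q(U)$ almost surely. For $d=1$, $F$ is the distribution function.

For the empirical measure $P_n$ of $X_1,\dots,X_n$, the convex function has the form $\varphi_n(t)=\max_i(t\cdot X_i-\psi_i)$. For $t\in\mathbb R^d$, let $Q_n(t)=X_i$, where $i$ is the first maximizing index. The cells
$$\Omega_i=\{t\in\Omega:Q_n(t)=X_i\}$$
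have volume $1/n$ and play the role of ranks [4, 13]. Since $Q_n(t)$ is a subgradient of $\varphi_n$ at $t$, the map $Q_n$ is monotone: $(Q_n(t)-Q_n(t'))\cdot(t-t')\ge0$.

### 2.2. The vector copula representation

Define $G$ and $V=G(Y)$ in the same way, from a reference set in $\mathbb R^p$. Let $c$ be the density of $(U,V)$. Both transforms are almost surely invertible, so $c(F(x),G(y))$ is the density of $(X,Y)$ with respect to the product of its margins. This gives (1); see [7].

### 2.3. Construction of the estimator

Let $K_1$ be a kernel on $\mathbb R^d$ and let $K_0,K_2$ be kernels on $\mathbb R^p$. Each is a Lipschitz probability density supported in the unit ball, with mean zero and covariance matrix $m_2(K_j)I$. Let $h=h_n$ and $a=a_n$ be bandwidths. Write $K_{1,a}(z)=a^{-d}K_1(z/a)$, and similarly for the other kernels. Put
$$\hat g_n(y)=\frac1n\sum_{i=1}^nK_{0,h}(Y_i-y).$$
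If $U_i=F(X_i)$ and $V_i=G(Y_i)$ were observed, $c$ would be estimated by
$$c_n(u,v)=\frac1n\sum_{i=1}^nK_{1,a}(U_i-u)K_{2,a}(V_i-v).$$

We replace $K_{1,a}(U_i-F(x))$ by an observable weight $\alpha_i$. For $d=1$ we take $\alpha_i=K_{1,a}(F_n(X_i)-F_n(x))$, where $F_n$ is the empirical distribution function. For $d\ge2$ there are three steps.

1. Let $\tilde u$ be the centroid of the cell of the observation nearest to $x$. With $(e_j)$ the canonical basis, put
$$x^*=x+\frac{a\,m_2(K_1)}2\sum_{j=1}^d\big[Q_n(\tilde u+\sqrt a\,e_j)+Q_n(\tilde u-\sqrt a\,e_j)-2x\big].$$

2. Let $\hat u$ be a measurably chosen solution of
$$\int K_1(z)\,Q_n(\hat u+az)\,dz=x^*,\tag{2}$$
and set $\hat u=\tilde u$ if there is none. Solving (2) amounts to minimizing the convex function $t\mapsto\int K_1(z)\varphi_n(t+az)\,dz-t\cdot x^*$.

3. Put $\alpha_i=n\int_{\Omega_i}K_{1,a}(t-\hat u)\,dt$.

Define weights $\beta_i$ in the same way from $y$, $K_2$ and the $Y_i$. The estimator is
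$$\hat f_n(y|x)=\hat g_n(y)\,\hat c_n(x,y),\qquad \hat c_n(x,y)=\frac1n\sum_{i=1}^n\alpha_i\beta_i.$$

**Remark 1.** For $d=p=1$ this is the estimator of [8]. Integrating the kernel over cells is the device of Gasser and Müller [12]. Moving a kernel so as to control its centre of mass goes back, in regression, to Mammen and Marron [21]. Here $x^*$ estimates the value that the left side of (2) would take with the true map and the true centre.

## 3. Asymptotic results

### 3.1. Notations and assumptions

Put $D=d+p$, and write $W_2$ for the quadratic Wasserstein distance. Let
$$N=na^D,\qquad \varepsilon_n=a^2+N^{-1/2},\qquad \delta_{n,2}=\frac{\ln n}{\sqrt n},\qquad \delta_{n,d}=\Big(\frac{\ln n}n\Big)^{1/d}\quad(d\ge3).$$
Fix $(x_0,y_0)$ and assume the following throughout.

(i) The points $u_0=F(x_0)$ and $v_0=G(y_0)$ belong to the open reference sets.

(ii) The densities $g$ and $c$ are of class $C^2$ near $y_0$ and $(u_0,v_0)$.

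(iii) If $d\ge2$, then $Q$ is of class $C^2$ near $u_0$, its differential $Q'(u_0)$ is invertible, $F$ is Lipschitz, and $W_2(P_n,P)=O_{a.s.}(\delta_{n,d})$. The same is required of $Y$ if $p\ge2$.

(iv) $a\to0$ and $N\to\infty$.

We denote by $\mathcal V$ a sufficiently small closed neighbourhood of $(x_0,y_0)$. For $(x,y)\in\mathcal V$ we write $(u,v)=(F(x),G(y))$.

**Remark 2.** Condition (iii) concerns the margins only, and is void for a real margin. Here are two cases where it holds, with $\Omega$ a ball.

* $P$ has a positive $C^2$ density on the closure of a bounded, smooth, uniformly convex domain containing $x_0$. Then $\varphi$ is uniformly convex by Caffarelli [2], so $F$ is Lipschitz, and $\varphi$ is $C^3$ in the interior by Schauder estimates. The bound on $W_2$ holds even for $W_\infty$ [11].
* $P$ is standard normal. Then $F(x)$ is a constant multiple of $P(|X|\le|x|)^{1/d}x/|x|$, a smooth Lipschitz diffeomorphism. Moreover $EW_2(P_n,P)=O(\delta_{n,d})$ by [19, 20], and Gaussian concentration makes this bound almost sure.

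The errors of the ranks, relative to the bandwidth, will be
$$\gamma_1=\sqrt{\ln n/(na)},\qquad \gamma_d=\delta_{n,d}/a\quad(d\ge2).$$
Since $a\ge n^{-1/D}$ for large $n$, we have $\gamma_d+\gamma_p=O(a^\kappa)$ for some $\kappa>0$. We shall often use the fact that
$$a^\kappa(\ln n)^kN^{-1/2}=o(\varepsilon_n)\qquad\text{for all }\kappa,k>0.\tag{3}$$
Indeed, if $a\le n^{-1/(D+5)}$ then $a^\kappa(\ln n)^k$ is small, and otherwise $N^{-1/2}\le a^2n^{-1/(2D+10)}$. As $\gamma_1\le\sqrt{a\ln n/N}$, (3) gives in particular
$$\gamma_1\ln n=o(\varepsilon_n).\tag{4}$$

### 3.2. The cost of estimating the transforms

The first result takes the place of the Kolmogorov–Smirnov bound.

**Theorem 3.1.** *Let $d\ge2$. There is a ball $B$ centred at $u_0$ such that, almost surely,*
$$\sup_{B}|Q_n-Q|=O(\delta_{n,d})$$
*and*
$$\sup\{|t-U_i|:\ i\le n,\ t\in\Omega_i,\ \text{and }t\in B\text{ or }U_i\in B\}=O(\delta_{n,d}).$$
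*For $d\ge3$ the rate is exact: $\liminf_n\delta_{n,d}^{-1}\sup_B|Q_n-Q|>0$ almost surely.*

**Proof.** The first bound follows from Lemmas 5.2 and 5.3. If $t\in B\cap\Omega_i$, then $U_i-t=F(Q_n(t))-F(Q(t))$, and $F$ is Lipschitz. The case $U_i\in B$ follows from inequality (6) of Section 5.2, after halving $B$.

By the theorem on maximal spacings [17], almost surely for large $n$, $B$ contains a ball of radius $\kappa(\ln n/n)^{1/d}$ free of points $U_i$, with $\kappa>0$ fixed. At its centre $t$, $|F(Q_n(t))-F(Q(t))|$ is at least this radius. This gives the lower bound. ∎

The error $\delta_{n,d}$ can be much larger than $\varepsilon_n$. Nevertheless it has no first order effect on the estimator.

**Theorem 3.2.** *For all $d,p\ge1$, almost surely,*
$$\sup_{(x,y)\in\mathcal V}\big|\hat c_n(x,y)-c_n(F(x),G(y))\big|=o\Big(a_n^2+\frac1{\sqrt{na_n^{d+p}}}\Big).$$

**Proof.** All bounds below are almost sure and uniform on $\mathcal V$. Lemma 5.5 provides non-random points $u_a=u+o(a^2)$ and $v_a=v+o(a^2)$. Put $\alpha_i^0=K_{1,a}(U_i-u_a)$ and $\beta_i^0=K_{2,a}(V_i-v_a)$. Then $\hat c_n-c_n(u_a,v_a)=T_1+T_2+T_3$, where
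$$T_1=\frac1n\sum_i(\alpha_i-\alpha_i^0)\beta_i^0,\quad T_2=\frac1n\sum_i\alpha_i^0(\beta_i-\beta_i^0),\quad T_3=\frac1n\sum_i(\alpha_i-\alpha_i^0)(\beta_i-\beta_i^0).$$

*Negligibility of $T_1$ and $T_2$.* Given $X_1,\dots,X_n$, the differences $\alpha_i-\alpha_i^0$ are fixed. The $\beta_i^0$ are then independent, with means $m(U_i)$, where
$$m(t)=\int K_2(z)c(t,v_a+az)\,dz.$$
These functions $m$ are bounded in $C^2$ near $u_0$. By Lemma 5.5(b), the conditional mean of $T_1$ is $o(\varepsilon_n)$.

By Lemma 5.5(a) and the counts (5) of Section 5.1, the centred summands of $nT_1$ are $O(\gamma_da^{-D})$, and their conditional variances add up to $O(\gamma_d^2na^{-D})$. Apply Lemma 5.1 conditionally, with parameter $(\hat u,u_a,v_a)$, where $\hat u=F_n(x)$ if $d=1$. The centred part of $T_1$ is $O(\gamma_d\ln n/\sqrt N+1/n)$, which is $o(\varepsilon_n)$ by (3). For $T_2$, condition on the $Y_i$ instead.

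*Negligibility of $T_3$.* Lemma 5.5(a) and (5) give $T_3=O(\gamma_d\gamma_p\ln n)$. If $d=1$ or $p=1$, (4) applies. Otherwise $1/d+1/p\ge4/D$ yields
$$T_3=O\big((\ln n)^3n^{-4/D}a^{-2}\big)=O\big((\ln n)^3a^2N^{-4/D}\big).$$
When $N\ge n^{1/D}$, this is $o(a^2)$. When $N<n^{1/D}$, we use $a\ge n^{-1/D}$ to get $T_3=O((\ln n)^3n^{-2/D})=o(N^{-1/2})$.

*Return to the point $(u,v)$.* The expectation of $c_n(u_a,v_a)-c_n(u,v)$ is $o(a^2)$, because $c$ is locally Lipschitz. This difference is an average of independent terms of size $O(a^{1-D})$ and variance $O(a^{2-D})$. By Lemma 5.1 and (3), its centred part is $O(a\ln n/\sqrt N+1/n)=o(\varepsilon_n)$. ∎

### 3.3. Weak and strong consistency of the estimator

**Theorem 3.3.** *Let $h_n\to0$ and $nh_n^p\to\infty$. For all $d,p\ge1$ and $(x,y)\in\mathcal V$,*
$$\hat f_n(y|x)-f(y|x)=O_P\Big(h_n^2+\frac1{\sqrt{nh_n^p}}+a_n^2+\frac1{\sqrt{na_n^{d+p}}}\Big).$$
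*If $nh_n^p/\ln\ln n\to\infty$ and $na_n^{d+p}/\ln\ln n\to\infty$, then*
$$\hat f_n(y|x)-f(y|x)=O_{a.s.}\Big(h_n^2+\sqrt{\frac{\ln\ln n}{nh_n^p}}+a_n^2+\sqrt{\frac{\ln\ln n}{na_n^{d+p}}}\Big).$$
*The last statement holds uniformly on $\mathcal V$ if $\ln\ln n$ is replaced by $\ln n$ in both the conditions and the bound.*

**Proof.** Write
$$\hat f_n-f=(\hat g_n(y)-g(y))\,\hat c_n+g(y)\,(\hat c_n-c_n(u,v))+g(y)\,(c_n(u,v)-c(u,v)).$$
Theorem 3.2 bounds the middle term. Lemma 5.4 bounds $\hat g_n-g$ and $c_n-c$ in each of the three senses. Together they also show that $\hat c_n$ is bounded in the same sense. ∎

**Remark 3.** With $h_n\asymp n^{-1/(p+4)}$ and $a_n\asymp n^{-1/(D+4)}$, the error is $O_P(n^{-2/(D+4)})$. No estimator does better uniformly over densities $c$ with bounded second derivatives, even if the margins are known. This follows from the usual two-point argument. Compare $c=1$ with $1+\kappa a_n^2\psi_1((\cdot-u)/a_n)\psi_2((\cdot-v)/a_n)$, where the $\psi_j$ are smooth and compactly supported, have integral zero, and do not vanish at $0$. The two laws have the same margins, and their chi-square distance is $O(1/n)$.

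### 3.4. Convergence in distribution

Put $B_K=m_2(K_1)\Delta_uc(u,v)+m_2(K_2)\Delta_vc(u,v)$, where $\Delta$ is the Laplacian.

**Theorem 3.4.** *Let $(x,y)\in\mathcal V$. If $a_n^2\sqrt N\to\lambda\in[0,\infty)$ and $N\big(h_n^4+1/(nh_n^p)\big)\to0$, then*
$$\sqrt{na_n^{d+p}}\,\big(\hat f_n(y|x)-f(y|x)\big)\ \leadsto\ \mathcal N\Big(\frac\lambda2\,g(y)B_K,\ \ g(y)f(y|x)\|K_1\|_2^2\|K_2\|_2^2\Big).$$

**Proof.** Here $\sqrt N\varepsilon_n$ is bounded. Hence the first two terms of the preceding decomposition are $o_P(N^{-1/2})$. Lemma 5.4 gives the limit of the third, and $g(y)^2c(u,v)=g(y)f(y|x)$. ∎

The bandwidths of Remark 3 satisfy the condition on $h_n$. The limit is centred when $na_n^{D+4}\to0$.

## 4. Comparison with other estimators

### 4.1. Ratio estimators and the scalar estimator

The asymptotic variances of the double kernel and local polynomial estimators are proportional to $f(y|x)/f_X(x)$. In Theorem 3.4 this factor becomes $g(y)f(y|x)$, so the feature observed in [8] persists in all dimensions. As with nearest neighbours, the window contains a number of covariates of order $na^d$ whatever the value of $f_X(x)$. The biases differ, and we make no claim that one mean square error always dominates the other.

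For $d=p=1$, the approximation in the arXiv version of [8] uses twice differentiable kernels. It leaves a remainder $O_P(1/(na_n^4))$, and this bound is negligible only when $na_n^6\to\infty$. Theorem 3.2 covers Lipschitz kernels and the whole range $na_n^2\to\infty$.

### 4.2. The plug-in centre

The most direct extension of [8] would centre the kernels at $\tilde u$ and $\tilde v$, without solving (2). Call this estimator $\tilde f_n$, and put $\delta_{n,1}=0$.

**Proposition 4.1.** *With these centres, Theorem 3.2 holds with the additional remainder $O(\delta_{n,d}+\delta_{n,p})$. Conversely, let $d\ge2$ and $\nabla_xf(y_0|x_0)\ne0$. Then, for a small ball $B$ around $x_0$ and any bandwidths,*
$$\lim_{\eta\to0}\ \limsup_{n}\int_B\mathbb P\big(|\tilde f_n(y_0|x)-f(y_0|x)|\le\eta n^{-1/d}\big)\,dx=0.$$

**Proof.** Lemma 5.5(a) remains true, with $u_a=u$. In the proof of Lemma 5.5(b), equation (2) serves only for the linear term, and (a) bounds that term by $O(a\gamma_d)=O(\delta_{n,d})$. The proof of Theorem 3.2 is otherwise unchanged.

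For the converse, note that $\tilde f_n(y_0|\cdot)$ is constant on each Voronoi cell of the sample. The density $f_X=\det F'$ is bounded below near $B$. Hence a point of $B$ has no observation within distance $sn^{-1/d}$ with probability at most $e^{-\kappa s^d}$, for some $\kappa>0$. Some directional derivative of $f(y_0|\cdot)$ is bounded away from zero on $B$. So, within distance $sn^{-1/d}$ of a given observation, the points of $B$ where $f(y_0|\cdot)$ is within $\eta n^{-1/d}$ of a given constant have volume at most $C\eta s^{d-1}/n$. The integral is therefore at most $C(e^{-\kappa s^d}+\eta s^{d-1})$. Let $\eta\to0$ and then $s\to\infty$. ∎

At the optimal bandwidth, the plug-in centres thus suffice when $|d-p|\le3$. When $d\ge p+5$, no bandwidth gives them the optimal rate.

## Discussion

The product shape and its first order asymptotics do not depend on the order structure of the real line. They survive with transport ranks, although these ranks may converge more slowly than the estimator built on them.

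The results have three limitations. They concern interior points. For a multivariate margin they use the global part of (iii), although Lemma 5.3 is purely local. Finally, for $d=2$ we have not shown that the power of the logarithm in Theorem 3.1 is the best possible.

## 5. Appendix: auxiliary results

Section 5.1 records a maximal inequality. Sections 5.2 and 5.3 approximate $Q$ by $Q_n$, first in the mean and then uniformly. Section 5.4 recalls the behaviour of kernel density estimators, and Section 5.5 treats the weights.

### 5.1. A maximal inequality

**Lemma 5.1.** *For each $n$, let $\xi_1(\theta),\dots,\xi_n(\theta)$ be independent and centred given a $\sigma$-field $\mathcal A_n$. Let $\theta$ range over an $\mathcal A_n$-measurable subset of a fixed Euclidean space. Suppose that the diameter of this set and the Lipschitz constants of the $\xi_i$ are bounded by a fixed power of $n$. Let $b_n$ and $\sigma_n^2$ be $\mathcal A_n$-measurable bounds, uniform in $\theta$, for $|\xi_i(\theta)|$ and for the conditional variance of the sum. Then*
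$$\sup_\theta\Big|\sum_i\xi_i(\theta)\Big|=O_{a.s.}\big(\sigma_n\sqrt{\ln n}+b_n\ln n+1\big).$$

**Proof.** Up to an error of $1$, the supremum is a maximum over a net of polynomial cardinality. By Bernstein's inequality, this maximum exceeds $C(\sigma_n\sqrt{\ln n}+b_n\ln n)$ with conditional probability $O(n^{-2})$ if $C$ is large. The Borel–Cantelli lemma concludes. ∎

Applied to Lipschitz functions that dominate the relevant indicators, the lemma gives, almost surely and uniformly on $\mathcal V$,
$$\#\{i:|U_i-u|\le2a\}=O(na^d),\qquad \#\{i:|U_i-u|\le2a,\ |V_i-v|\le2a\}=O(N+\ln n).\tag{5}$$

### 5.2. Approximation of $Q$ by $Q_n$ in the mean

In this section and the next, $d\ge2$ and $\delta_n=\delta_{n,d}$. Fix a closed ball $B_0\subset\Omega$ centred at $u_0$, near which $Q$ is a $C^2$ diffeomorphism with $Q'=\nabla^2\varphi\ge\mu I$ for some $\mu>0$. By Legendre duality, $F=Q^{-1}$ near $Q(B_0)$, and $F(x)\in B_0$ implies $x=Q(F(x))$. Put
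$$q=Q_n-Q,\qquad \tau(t)=F(Q_n(t))-t,$$
so that $t+\tau(t)=U_i$ on $\Omega_i$.

If $t\in\Omega_i$ and the ball $B(U_i,s)$ lies in $B_0$, then
$$\mu\min(|t-U_i|,s)\le\sup_{B(U_i,s)}|q|.\tag{6}$$
To see this, let $\xi$ be the unit vector from $U_i$ towards $t$, and let $t'=U_i+s'\xi$ with $0<s'<\min(|t-U_i|,s)$. Since $Q_n(t)=Q(U_i)$, monotonicity gives
$$0\le(Q_n(t)-Q_n(t'))\cdot\xi\le-\mu s'+|q(t')|.$$

The next lemma is a known stability argument; see [14, 22].

**Lemma 5.2.** *For every smaller ball $B$ concentric with $B_0$, $\int_B|q|=O_{a.s.}(\delta_n)$.*

**Proof.** Let $L$ be the Lipschitz constant of $F$. For almost every $t$, the quantity $\mathcal D(t,x)=\varphi(t)+\varphi^*(x)-t\cdot x$ is the Bregman divergence of $\varphi^*$ between $x$ and $Q(t)$. Hence
$$\frac1{2L}|F(x)-t|^2\le\mathcal D(t,x)\le\frac L2|x-Q(t)|^2.$$
Among couplings of Lebesgue measure on $\Omega$ with $P_n$, the coupling $(t,Q_n(t))$ minimizes the integral of $\mathcal D$. Compare it with a coupling for which $(Q(t),x)$ is optimal for $W_2(P,P_n)$. This gives $\|\tau\|_{L^2(\Omega)}\le LW_2(P,P_n)$.

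On $B$ we have $\min(|q|,1)\le C|\tau|$. Indeed, either $t+\tau(t)\in B_0$ and $q(t)=Q(t+\tau(t))-Q(t)$, or $|\tau(t)|$ is bounded below. Therefore $\int_B|q|\le C\|1+|q|\|_2\|\tau\|_2$. The first norm is almost surely bounded, because (iii) implies $E|X|^2<\infty$. ∎

### 5.3. From the mean to the uniform norm

We linearize the transport equation, as proposed for random matching by Caracciolo et al. [3] and made quantitative by variational methods in [15]. Here the linearization controls averages of $q$ over balls somewhat larger than $\sup|q|$. A blow-up argument in the manner of Simon [26] then shows that $q$ is nearly constant on such balls.

The blow-up uses the Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions (see [10, Chapter 4]): *a convex function $\Phi$ on $\mathbb R^d$ such that $|\partial\Phi(E)|=\kappa|E|$ for all compact sets $E$, with a constant $\kappa>0$, is a quadratic polynomial.*

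**Lemma 5.3.** *For $\rho$ small enough and $B=B(u_0,\rho)$, almost surely,*
$$\sup_{t\in B}\ \operatorname{dist}(t,\partial B)^d\,|q(t)|=O\Big(\delta_n+\int_B|q|\Big).$$

**Proof.** In this proof, constants $C$ depend only on $d$ and on $Q$ near $B_0$. In particular, they do not depend on $\rho$.

*Step 1: test functions.* Fix a smooth probability density $\eta$ supported in the unit ball. Fix also a smooth cutoff $\chi$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For $t_0\in B_0$, let $A=Q'(t_0)^{-1}$ and let $\Gamma$ be the standard fundamental solution of $\operatorname{div}(A\nabla\,\cdot)$. The function $\partial_j\Gamma$ is smooth off the origin and homogeneous of degree $1-d$. For $\delta_n\le r\le R\le1$ and $j\le d$, define
$$\zeta(t)=\chi(z/R)\,(\eta_r*\partial_j\Gamma)(z),\qquad z=t-t_0,\quad \eta_r=r^{-d}\eta(\cdot/r).$$
Then
$$|\nabla^l\zeta(t)|\le C(r+|z|)^{1-d-l},\qquad l=0,1,2.\tag{7}$$
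Moreover $\operatorname{div}(A\nabla\zeta)=\partial_j\eta_r(z)+\Psi$, where $\Psi$ is supported in $|z|\le2R$, has integral zero, and satisfies $|\Psi|\le CR^{-d-1}$.

Recall that $q=\nabla(\varphi_n-\varphi)$ almost everywhere. If $B(t_0,2R)\subset B$, integration by parts and Poincaré's inequality give
$$\Big|\int\nabla\zeta\cdot Aq-\int\eta_r(t-t_0)\,q_j(t)\,dt\Big|=\Big|\int(\varphi_n-\varphi)\Psi\Big|\le CR^{-d}\int_B|q|.\tag{8}$$

*Step 2: the probabilistic input.* Let $\nu_n$ be the empirical measure of the $U_i$ minus Lebesgue measure on $\Omega$. By (7), $\|\zeta\|_\infty\le C\delta_n^{1-d}$. Also $\|\zeta\|_2^2$ is at most $C\delta_n^{2-d}$ if $d\ge3$, and at most $C\ln n$ if $d=2$. The dependence of $\zeta$ on $(t_0,r,R)$ is Lipschitz, with a constant polynomial in $n$. So Lemma 5.1 gives
$$\sup_\zeta|\nu_n(\zeta)|=O_{a.s.}(\delta_n).\tag{9}$$
In the same way, for each $\theta\in C_c^\infty(\mathbb R^d)$,
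$$\sup_{t_0\in B_0,\ \delta_n\le s\le1}s^{-d/2}\big|\nu_n\big(\theta((\cdot-t_0)/s)\big)\big|=O_{a.s.}\big(\sqrt{\ln n/n}\big).\tag{10}$$
Fix an outcome for which (9) holds, and for which (10) holds for a countable family of functions $\theta$ that determines Radon measures. The rest of the proof is deterministic.

*Step 3: choice of a point.* Suppose that, along a subsequence, the supremum in the lemma divided by $\delta_n+\int_B|q|$ tends to infinity. Choose $t_n\in B$ at which at least half of the supremum is attained. Put
$$M=|q(t_n)|,\qquad \ell=\operatorname{dist}(t_n,\partial B).$$
Then
$$\delta_n=o(M),\qquad \int_B|q|=o(M\ell^d),\qquad |q|\le2^{d+1}M\ \text{ on }B(t_n,\ell/2).\tag{11}$$

Let $\xi$ be a unit vector with $\xi\cdot q(t_n)\ge M/2$. By monotonicity, $\xi\cdot q(t_n+s\xi)\ge M/2-Cs$ for $0<s<\ell$. Integrating over this cone gives $\int_B|q|\ge C^{-1}M\min(M,\ell)^d$. With (11), this forces $M=o(\ell)$, and in particular $M\to0$.

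Put $A_n=Q'(t_n)^{-1}$. Taylor's formula for $F$ shows that, on $B(t_n,\ell/2)$,
$$|\tau|\le CM,\qquad |\tau(t)-A_nq(t)|\le CM(|t-t_n|+M).\tag{12}$$
By (6), for large $n$ the bound $|\tau(t)|\le CM$ also holds at every $t\in\Omega$ such that $t+\tau(t)\in B(t_n,\ell/4)$. Every such $t$ therefore lies in $B(t_n,\ell/2)$.

*Step 4: $q$ is nearly constant at scale $M$.* Consider the convex functions
$$\Phi_n(z)=M^{-2}\big[\varphi_n(t_n+Mz)-\varphi_n(t_n)-MQ(t_n)\cdot z\big].$$
At $z$, $\Phi_n$ has the subgradient
$$M^{-1}[Q_n(t_n+Mz)-Q(t_n)]=Q'(t_n)z+q(t_n+Mz)/M+o(1),$$
where the remainder is locally uniform. These subgradients are locally bounded, by (11) and because $\ell/M\to\infty$. Along a further subsequence, $Q'(t_n)\to H$ and $\Phi_n\to\Phi$ locally uniformly on $\mathbb R^d$. The gradients converge almost everywhere, and $|\nabla\Phi(z)-Hz|\le2^{d+1}$.

Let $S_n(z)=z+\tau(t_n+Mz)/M$. By (12), $S_n\to H^{-1}\nabla\Phi$ almost everywhere. For $\theta$ in the countable family, Step 3 shows that the functions $\theta\circ S_n$ are supported in a fixed compact set. Since the cells have volume $1/n$,
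$$\int\theta(S_n(z))\,dz=\frac1{nM^d}\sum_i\theta\Big(\frac{U_i-t_n}M\Big)\longrightarrow\int\theta,$$
by (10) and because $nM^d/\ln n\to\infty$. By dominated convergence, $H^{-1}\nabla\Phi$ preserves Lebesgue measure.

The vectors that are subgradients of $\Phi$ at two distinct points form a null set. So, for compact $E$, the set $(\nabla\Phi)^{-1}(\partial\Phi(E))$ differs from $E$ by a null set. Hence $|\partial\Phi(E)|=(\det H)|E|$, and $\Phi$ is quadratic. The bounded affine function $\nabla\Phi(z)-Hz$ is then a constant $b$.

Since $\Phi$ is differentiable, the subgradients of $\Phi_n$ converge locally uniformly [25, Theorem 24.5]. Thus
$$q(t_n+Mz)/M\to b\quad\text{locally uniformly},\tag{13}$$
and the choice $z=0$ shows that $|b|=1$.

*Step 5: the averages of $q$ are small.* Take $\zeta$ with $t_0=t_n$, $R=\ell/8$ and $r=kM$, where $k$ is a large fixed number. These values are admissible for large $n$. We have the exact identity
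$$\nu_n(\zeta)=\int_\Omega\big[\zeta(t+\tau(t))-\zeta(t)\big]\,dt.$$
By Step 3, the integrand vanishes outside $B(t_n,\ell/2)$. Inside this ball, $|\tau|\le r/2$ if $k$ is large. By Taylor's formula, (7) and (12),
$$\Big|\nu_n(\zeta)-\int\nabla\zeta\cdot A_nq\Big|\le CM^2\int_{\mathbb R^d}\frac{dz}{(r+|z|)^{d+1}}+CM\int_{|z|\le2R}\frac{dz}{(r+|z|)^{d-1}}\le CM\Big(\frac1k+\rho\Big).$$
Combining this with (8), (9) and (11), for each $j$, we obtain
$$\frac1M\Big|\int\eta_r(t-t_n)\,q(t)\,dt\Big|\le C\Big(\frac1k+\rho\Big)+o(1).$$
By (13), the left side tends to $1$. Letting $k\to\infty$ gives $1\le C\rho$. This is a contradiction if $\rho$ was chosen smaller than $1/C$. ∎

### 5.4. Convergence of the kernel density estimators $\hat g_n$ and $c_n$

The following facts are classical. For almost sure bounds with arbitrary bandwidth sequences, see Dony and Einmahl [5].

**Lemma 5.4.** *Let $Z_i$ be i.i.d. in $\mathbb R^m$, with a density $\pi$ of class $C^2$ near $0$. Let $\hat\pi_n$ be the kernel estimator with a centred, compactly supported, Lipschitz probability density $K$ as kernel, and with a bandwidth $s\to0$ such that $ns^m\to\infty$. Then*
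$$E\hat\pi_n(0)=\pi(0)+\frac{s^2}2\int z^\top\nabla^2\pi(0)z\,K(z)\,dz+o(s^2),$$
$$\sqrt{ns^m}\,(\hat\pi_n(0)-E\hat\pi_n(0))\leadsto\mathcal N(0,\pi(0)\|K\|_2^2).$$
*If $ns^m/\ln\ln n\to\infty$, the error at $0$ is $O_{a.s.}(s^2+\sqrt{\ln\ln n/(ns^m)})$. With $\ln n$ in place of $\ln\ln n$, the same holds uniformly near $0$.*

**Proof.** The first two statements follow from Taylor's formula and Lindeberg's theorem. The uniform statement follows from Lemma 5.1.

For the remaining one, put $\Sigma_n(\xi)=\sum_{i\le n}(\xi(Z_i)-E\xi(Z_i))$. Let $T$ be the supremum of $|\Sigma_n(K(\cdot/s))|$ over $n\le2^{k+1}$ and $2^{-j-1}\le s\le2^{-j}$. Integrating the derivative in $\ln s$ bounds $T$ by a mixture, of total mass at most $2$, of variables $\max_n|\Sigma_n(\xi)|$. Here the functions $\xi$ are uniformly bounded and supported in $|z|\le C2^{-j}$.

With $w=2^{k-jm}$, the inequalities of Doob and Jensen give $Ee^{\lambda T}\le8e^{C\lambda^2w}$ for $0\le\lambda\le1$ and large $j$. If $w\ge\ln k$, the choice $\lambda=\sqrt{\ln k/w}$ yields
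$$\mathbb P\big(T>(C+3)\sqrt{w\ln k}\big)\le8k^{-3}.$$
Sum over $j\le k$ and over $k$, and apply the Borel–Cantelli lemma. ∎

### 5.5. An approximation lemma for the weights

**Lemma 5.5.** *There are non-random points $u_a=u+o(a^2)$ such that, with $\alpha_i^0=K_{1,a}(U_i-u_a)$, the following hold almost surely and uniformly on $\mathcal V$.*

(a) *For large $n$, $\alpha_i=\alpha_i^0=0$ whenever $|U_i-u|>2a$. Moreover $\max_i|\alpha_i-\alpha_i^0|=O(\gamma_da^{-d})$.*

(b) *$\frac1n\sum_i(\alpha_i-\alpha_i^0)\,m(U_i)=o(\varepsilon_n)$, uniformly over functions $m$ bounded in $C^2$ near $u_0$.*

*The same statements hold for the weights $\beta_i$.*

**Proof.** *The case $d=1$.* Take $u_a=u$, and let $H_n$ be the empirical distribution function of the $U_i$. Almost surely, $F_n(X_i)=H_n(U_i)$ and $|F_n(x)-H_n(u)|\le1/n$ for all $x$. Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity, gives
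$$\sup_{t,t'\in[0,1],\ |t-t'|\le2a}|H_n(t)-H_n(t')-(t-t')|=O_{a.s.}\big(\sqrt{a\ln n/n}\big)=O_{a.s.}(a\gamma_1).$$
Since $H_n$ is monotone and $K_1$ is Lipschitz, (a) follows. By (a) and (5), the sum in (b) is $O(\gamma_1)$, and (4) applies.

*The case $d\ge2$: location of the centre.* Write $\delta=\delta_{n,d}$, which is $o(a)$, and $m_2=m_2(K_1)$. By Theorem 3.1, $Q_n(u)$ is an observation within $O(\delta)$ of $x$. The nearest observation is at least as close, so $\tilde u=u+O(\delta)$.

Let $x_a$ be the non-random point defined like $x^*$, with $(Q,u)$ in place of $(Q_n,\tilde u)$. Then
$$x^*=x_a+O(a\delta),\qquad x_a=x+\tfrac12m_2a^2\Delta Q(u)+o(a^2).\tag{14}$$
The map $Q_a(t)=\int K_1(z)Q(t+az)\,dz$ is the gradient of a function that is $\mu$-strongly convex near $u_0$, and $Q_a(u)=x_a+o(a^2)$. So $Q_a(u_a)=x_a$ for a point $u_a=u+o(a^2)$.

By Theorem 3.1 and (14), for $t$ near $u_a$,
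$$\Big(\int K_1(z)Q_n(t+az)\,dz-x^*\Big)\cdot(t-u_a)\ge\mu|t-u_a|^2-O(\delta)|t-u_a|.$$
The right side is positive on a sphere around $u_a$ whose radius is a large multiple of $\delta$. The convex function associated with (2) therefore has a minimizer inside this sphere and none outside. Hence (2) has a solution, and $\hat u=u_a+O(\delta)$.

*Proof of (a).* If $\alpha_i\ne0$ or $\alpha_i^0\ne0$, Theorem 3.1 shows that $|U_i-u|\le2a$ for large $n$, and that $\Omega_i$ lies within $O(\delta)$ of $U_i$. Now $\alpha_i$ is the average of $K_{1,a}(\cdot-\hat u)$ over $\Omega_i$, and $K_{1,a}$ has Lipschitz constant $O(a^{-d-1})$. This proves (a).

*Proof of (b).* By Lemma 5.1, for $l=0,1,2$, the moment $\frac1n\sum_i\alpha_i^0(U_i-u)^{\otimes l}$ differs from its expectation by
$$O\big(a^l\sqrt{\ln n/(na^d)}\big)=o(a^l\varepsilon_n),$$
where we used (3). The three expectations are $1$, $o(a^2)$ and $m_2a^2I+o(a^2)$.

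For the observable weights, $\frac1n\sum_i\alpha_i=1$ for large $n$, because the cells partition $\Omega$. By (a) and (5), their second moment is also $m_2a^2I+o(a^2)$. For their first moment, equation (2) and Taylor's formula give
$$x^*=\frac1n\sum_i\alpha_iQ(U_i)=x+Q'(u)\,\frac1n\sum_i\alpha_i(U_i-u)+\tfrac12m_2a^2\Delta Q(u)+o(a^2).$$
Compare this with (14), noting that $a\delta=o(a^2)$. We get $\frac1n\sum_i\alpha_i(U_i-u)=o(a^2)$.

Finally, for the indices that matter, write
$$m(U_i)=m(u)+\nabla m(u)\cdot(U_i-u)+O(a^2).$$
By the moment estimates just obtained, the constant and linear terms contribute $o(\varepsilon_n)$ to the sum in (b). By (a) and (5), the remainder contributes $O(a^2\gamma_d)=o(a^2)$. ∎
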